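# Limits of Non-Coercive Variational Problems. Convergence after a Linear Rescaling

Claude

*Autonomous unpublished manuscript*

We study sequences of problems in which an integral functional is minimized over the functions with a prescribed integral $x\in\mathbb R^N$. Freddi and Ioffe stated that, under two uniform bounds on the integrands and without coercivity, a local limit functional on measures determines the limit of the value functions along a subsequence. An example with quadratic integrands shows that this is false in general. We prove that a limit problem does exist once the unknown is multiplied by suitable matrices. The base space may be any compact metric space with a finite nonatomic measure. Apart from measurability, the only assumption is a bound on the value functions that is necessary for them to have a proper Γ-limit. Along a subsequence, the rescaled problems are equi-coercive and Γ-converge, the value functions Γ-converge, and rescaled approximate solutions accumulate at solutions of the limit problem. Under the assumptions of Freddi and Ioffe we also obtain a local Γ-limit of the unscaled functionals and, on an interval, a necessary and sufficient condition for their statement to hold.

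## 1 Introduction.

Let $f_n(t,u)$ be integrands on $[0,1]\times\mathbb R^N$, and let

$$I_n(u)=\int_0^1 f_n(t,u(t))\,dt. \tag{1}$$

We are interested in the behavior, as $n\to\infty$, of the problems

$$\text{minimize}\quad I_n(u)\quad\text{s.t.}\quad\int_0^1u(t)\,dt=x. \tag{2}$$

For a single problem, existence and relaxation are treated in [2, 3, 11]. For equi-coercive sequences, Bouchitté [1] and Buttazzo and Freddi [4] showed that the weak\* Γ-limits are functionals on measures of the form

$$J(\nu)=\int\varphi\Big(t,\frac{d\nu}{d\mu}\Big)\,d\mu+\int h\Big(t,\frac{d\nu_s}{d|\nu_s|}\Big)\,d|\nu_s|, \tag{3}$$

where $\nu_s$ is the $\mu$-singular part of $\nu$.

The non-coercive case was taken up by Freddi and Ioffe [8]; see also [10]. Write $V_n(\Delta,x)$ for the value of (2) posed on a relatively open interval $\Delta$, and $V(\Delta,x)$ for the value of the same problem for $J$. Theorem 1 of [8] asserts that, under the bounds $(\mathbf A_1)$, $(\mathbf A_2)$ recalled in Section 2, some subsequence and some $J$ of the form (3) have the following properties.

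**(F1)** $V_n(\Delta,\cdot)$ Γ-converge to the biconjugate $V^{**}(\Delta,\cdot)$ for $\Delta=[0,1]$ and for a family of intervals that approximates every open interval from inside, in length and in $\mu$-measure.

**(F2)** $\liminf I_n(u_n)\ge J(\nu)$ whenever $u_n\to\nu$ weakly\*.

**(F3)** For each $\nu$ there are functions $u_n$ with $\limsup I_n(u_n)\le J(\nu)$, and successively finer partitions of $[0,1]$ by non-atoms of $\mu$ and $\nu$, with diameters tending to zero, for which the following holds. If $\Delta$ is $[0,1]$, $[0,\beta)$, $(\alpha,1]$ or $(\alpha,\beta)$, with $\alpha,\beta$ partition points, then $\int_\Delta u_n\to\nu(\Delta)$ and $V_n(\Delta,\cdot)$ Γ-converge to $V^{**}(\Delta,\cdot)$.

The next example shows that this statement has to be changed before it can be strengthened.

**Example 1** Let $N=2$ and

$$f_n(t,u)=(u_1+tu_2/n)^2+(u_2/n)^2 .$$

These integrands are non-negative and vanish at $u=0$, so $(\mathbf A_1)$ and $(\mathbf A_2)$ hold. Let $\Delta$ have length $\ell$ and midpoint $\tau$. The cost is the squared $L_2(\Delta)$-norm of $(u_1+tu_2/n,\ u_2/n)$. The constraint prescribes its scalar products with the orthogonal functions $(1,\tau-t)$ and $(0,1)$. Therefore

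$$V_n(\Delta,x)=\frac{(x_1+\tau x_2/n)^2}{\ell+\ell^3/12}+\frac{x_2^2}{n^2\ell}\ \longrightarrow\ \frac{x_1^2}{\ell+\ell^3/12}$$

locally uniformly. The conjugate of the limit at $p=(2,0)$ equals $\ell+\ell^3/12$. For a functional (3), on the other hand, $E\mapsto V^*(E,p)$ is a finite signed measure as soon as $V^*([0,1],p)$ is finite (Proposition 1). No measure gives the mass $\ell+\ell^3/12$ to every open interval of length $\ell$. Thus (F1) fails for every subsequence and every $J$.

It does not help to require convergence of the values only on $[0,1]$. Summing over the intervals of a partition of diameter $\delta$, we see that the functions in (F3) satisfy $\liminf I_n(u_n)\ge\nu_1([0,1])^2/(1+\delta^2/12)$. This forces $V([0,1],x)\ge x_1^2$, whereas the values converge to $\frac{12}{13}x_1^2$.

Property (F1) can also fail for $N=1$. Take $f_n=e^{u/n}$ for $t<1/2$ and $f_n=e^{-u/n}$ for $t\ge1/2$. The limit value is $0$ if $1/2\in\Delta$ and $\ell$ otherwise, and the same argument applies with $p=0$.

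The gap in [8] lies in its Proposition 2, according to which the limit of the conjugates $V_n^*(E,p)$ is a measure in $E$. The result quoted there, [5, Theorem 18.5], requires the fundamental estimate, which need not hold for functions of a constant vector $p$.

The example also suggests a remedy. In the variable $w=(u_1,u_2/n)$ the functional is coercive and independent of $n$, and the constraint tends to $\int w=(x_1,0)$. Our main result, Theorem 1, says that a rescaling of this kind exists, along a subsequence, whenever the value functions have a proper Γ-limit. Compared with the statement of [8],

(a) the pointwise bounds on the integrands are dropped, and $[0,1]$ is replaced by a compact metric space;

(b) both inequalities of weak\* Γ-convergence hold for the rescaled unknown, together with compactness;

(c) rescaled approximate solutions accumulate at solutions of the limit problem, which has a solution with at most $N$ jumps whenever its value is finite.

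Theorems 2 and 3 describe what is true without rescaling under $(\mathbf A_1)$, $(\mathbf A_2)$.

From [8] we take the use of the conjugates $V_n^*(E,p)$, the construction of the limit from countably many vectors $p$, and the assembling of recovery sequences over partitions. Recovering a functional from local minimum values goes back to [6], and solutions with finitely many jumps to [11]. Linear normalization of degenerating convex sets is familiar from the theory of reachable sets [9], and we choose our matrices by Auerbach's maximal volume argument. For anomalous limits of degenerate quadratic functionals in homogenization, see [7].

## 2 Statements of the main results.

From now on $T$ is a compact metric space and $m\neq0$ is a finite nonatomic Borel measure on $T$. Unless otherwise indicated, integrals are taken over $T$ with respect to $m$. We use the following notation:

- $L_1^N$ is the space of $m$-integrable $\mathbb R^N$-valued functions, and $u\in L_1^N$ is identified with the measure $um$;
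- $\mathcal M^N$ is the space of $\mathbb R^N$-valued Borel measures on $T$;
- $g^*$ is the conjugate of $g$ with respect to the vector variable.

Of the integrands $f_n:T\times\mathbb R^N\to(-\infty,\infty]$ we require that $f_n(\cdot,u(\cdot))$ be measurable for measurable $u$. An integral that does not exist is given the value $\infty$. For Borel $E\subset T$ put

$$I_n(u)=\int f_n(t,u(t)),\qquad V_n(E,x)=\inf\Big\{\int_Ef_n(t,u(t)):\ u\in L_1^N,\ \int_Eu=x\Big\},$$

and let $V_n=V_n(T,\cdot)$. Our basic assumption is

$(\mathbf A_0)$ *there are bounded sequences $(x_n),(q_n)\subset\mathbb R^N$ and a constant $C$ such that $V_n(x_n)\le C$ and $V_n(x)\ge q_n\cdot x-C$ for all $x$ and $n$.*

It follows from the two assumptions of [8]:

$(\mathbf A_1)$ *$f_n(t,u_0(t))\le\rho(t)$ a.e., for some $u_0\in L_1^N$ and $\rho\in L_1$ independent of $n$;*

$(\mathbf A_2)$ *$f_n(t,u)\ge q_n\cdot u-\rho_n(t)$ for a.e. $t$ and all $u$, with $(q_n)$ bounded in $\mathbb R^N$ and $(\rho_n)$ bounded in $L_1$.*

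In a functional *of the form* (3), $\mu$ is a probability measure on $T$ and $\varphi$ is a normal convex integrand. Further, $h(t,\cdot)$ is the support function of $P(t)$, where $P$ is a lower semi-continuous multifunction with nonempty closed convex values, and it is the recession function of $\varphi(t,\cdot)$ for $\mu$-a.e. $t$. We write $J_E$ when the integrals in (3) are taken over $E$, and set $V(E,x)=\inf\{J_E(\nu):\nu(E)=x\}$. By $\mathcal K^N$ we denote the set of measures whose $\mu$-singular part consists of at most $N$ point masses.

**Theorem 1** *Assume $(\mathbf A_0)$. There are a subsequence (not relabeled), $N\times N$ matrices $A_n\to A$, possibly singular, functions $v_n\in L_1^N$ with $\int v_n=0$, a vector $q$ and a functional $J$ of the form (3) such that the following holds with $R_nu=A_n(u-v_n)$.*

*(a) If $(\int u_n)$ is bounded and $(I_n(u_n))$ is bounded above, then $(R_nu_n)$ is bounded in $L_1^N$.*

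*(b) If $\int u_n\to x$ and $R_nu_n\to\nu$ weakly\*, then $\nu(T)=Ax$ and $\liminf I_n(u_n)\ge J(\nu)+q\cdot x$.*

*(c) If $\nu(T)=Ax$ and $J(\nu)<\infty$, then there are $u_n\in L_1^N$ such that $\int u_n\to x$, $R_nu_n\to\nu$ weakly\* and $I_n(u_n)\to J(\nu)+q\cdot x$.*

*(d) The functions $V_n$ Γ-converge to the value function $W$ of the problem*

$$\text{minimize}\quad J(\nu)+q\cdot x\quad\text{s.t.}\quad\nu(T)=Ax, \tag{4}$$

*and $W$ is proper. If $W(x)<\infty$, then (4) has a solution in $\mathcal K^N$, and its solutions are exactly the weak\* cluster points of the sequences $(R_nu_n)$ with $\int u_n\to x$ and $I_n(u_n)\to W(x)$.*

*(e) Suppose (a) also holds with $B_n(u-v_n')$ in place of $R_nu$, for a bounded sequence of matrices $B_n$ and some $v_n'\in L_1^N$. Then there is an $M$ such that $|B_nz|\le M|A_nz|$ for all $z\in\mathbb R^N$ and all large $n$.*

*If $(\mathbf A_1)$ holds as well, one can take $v_n=0$.*

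**Remark 1** Assumption $(\mathbf A_0)$ cannot be weakened: it holds for all large $n$ whenever $V_n$ Γ-converge to a proper function (see Section 3.1). Part (e) says that no bounded linear rescaling retains more of $u$ while preserving compactness.

**Remark 2** Assume $(\mathbf A_1)$ and $f_n(t,u)\ge q_0\cdot u+r|u|-\rho_n(t)$, with $r>0$ and $(\rho_n)$ bounded in $L_1$. Then (e) applies to the identity matrix, so $A$ is invertible and $J(A\nu)+q\cdot\nu(T)$ is the sequential weak\* Γ-limit of $I_n$. This recovers the Γ-convergence and existence assertions of [8, Theorem 2]. Existence now holds on the whole domain of the value function, not only on its relative interior.

**Remark 3** Under $(\mathbf A_1)$, $(\mathbf A_2)$ the theorem applies to every closed subset of $T$ of positive measure. By a diagonal argument one subsequence serves countably many such sets, for instance all intervals with rational end points. The limit problem must be allowed to depend on the set. If $f_n=u^2$ for $t<1/2$ and $f_n=0$ otherwise, then (a) forces $A=0$ on $[0,1]$, while (d) forces $A\ne0$ on $[0,1/2]$.

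We turn to the unscaled functionals. A *partition* is a finite partition of $T$ into Borel sets, called *cells*. A sequence $(\pi_k)$ of partitions is *fine* if each refines the preceding one and the largest diameter of a cell tends to zero. We say that $u_n\to\nu$ *along* $(\pi_k)$ if $\int_\Delta u_n\to\nu(\Delta)$ for every cell $\Delta$ of every $\pi_k$.

**Theorem 2** *Assume $(\mathbf A_1)$, $(\mathbf A_2)$. There are a subsequence, a functional $J$ of the form (3) and a class of Borel sets, called regular, with the following properties.*

*(a) If $u_n\to\nu$ weakly\*, or along some fine sequence of partitions, then $\liminf I_n(u_n)\ge J(\nu)$.*

*(b) Fine sequences of partitions with regular cells exist. For each of them and each $\nu$ with $J(\nu)<\infty$, there are $u_n$ converging to $\nu$ along it with $I_n(u_n)\to J(\nu)$.*

*(c) For regular $E$, the functions $V_n(E,\cdot)$ Γ-converge to a proper function $W(E,\cdot)\le V^{**}(E,\cdot)$. The set $T$ is regular. If $T=[0,1]$, so are $[0,\beta)$, $(\alpha,1]$ and $(\alpha,\beta)$ for almost all $\alpha<\beta$.*

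Thus one sequence of partitions serves all $\nu$. Convergence on its cells defines a metrizable topology on $\mathcal M^N$, in which $J$ is the Γ-limit of the $I_n$ (extended by $\infty$). In particular, the subsequence determines $J$.

**Theorem 3** *Let $T=[0,1]$ with Lebesgue measure, and assume $(\mathbf A_1)$, $(\mathbf A_2)$. For the subsequence, functional and regular sets constructed in the proof of Theorem 2, the following are equivalent:*

*(i) $W(\Delta,\cdot)=V^{**}(\Delta,\cdot)$ for every regular open interval $\Delta$;*

*(ii) (F1)–(F3) hold along this subsequence for some functional of the form (3);*

*(iii) $W^*(\Delta,\cdot)=W^*(\Delta',\cdot)+W^*(\Delta'',\cdot)$ whenever a point splits a regular open interval $\Delta$ into two nonempty regular open intervals $\Delta'$, $\Delta''$.*

Condition (iii) is the dual form of the dynamic programming principle. So the conclusion of [8] holds exactly when that principle survives in the limit.

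## 3 Preliminaries

**1. Γ-convergence.** Functions $g_n$ on $\mathbb R^N$ Γ-converge to $g$ if $\liminf g_n(x_n)\ge g(x)$ whenever $x_n\to x$, and every $x$ has a *recovery sequence* $x_n\to x$ with $g_n(x_n)\to g(x)$.

We use the following facts from [5]. Every sequence has a Γ-convergent subsequence. Lower and upper Γ-limits are lower semi-continuous (l.s.c.) and do not change if the $g_n$ are replaced by their l.s.c. envelopes. Γ-limits of convex functions are convex. We also use Wijsman's theorem [13, Theorem 11.34]: for proper l.s.c. convex functions, $g_n$ Γ-converge to $g$ if and only if $g_n^*$ Γ-converge to $g^*$.

To justify Remark 1, recall that the $V_n$ are convex by Lyapunov's theorem. Suppose they Γ-converge to a proper $W$, and let $(x_n)$ be a recovery sequence at a point of $\operatorname{dom}W$. An improper convex function equals $-\infty$ on the relative interior of its domain. If infinitely many $V_n$ were improper, they would take this value arbitrarily near $x_n$, and $W$ would not be proper. So Wijsman's theorem applies, and a recovery sequence for $V_n^*$ at a point of $\operatorname{dom}W^*$ provides the $q_n$.

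**2. Functionals of the form (3).** For such a functional,

$$V^*(E,p)=\sup_\nu\big(p\cdot\nu(E)-J_E(\nu)\big).$$

**Proposition 1** *Let $J$ be finite at some measure. Then $V^*(\cdot,p)$ is finitely additive with values in $(-\infty,\infty]$, and $V^*(E,p)\ge\int_E\varphi^*(t,p)\,d\mu$. If $V^*(E,p)<\infty$, then equality holds and $p\in P(t)$ for all $t\in E$.*

PROOF. The restrictions of $\nu$ to disjoint sets vary independently, which gives additivity. The absolutely continuous and singular parts of $\nu$ also vary independently. The supremum over the former is $\int_E\varphi^*(t,p)\,d\mu$, by the interchange of minimization and integration [13, Theorem 14.60]. The supremum over the latter is $0$ or $\infty$ by homogeneity. Finally, adding $z\delta_t$ to a measure increases $J$ by at most $h(t,z)$. So if $V^*(E,p)<\infty$ and $t\in E$, then $p\cdot z\le h(t,z)$ for all $z$, that is, $p\in P(t)$. ∎

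If $m=\theta\mu$, $w\in L_1^N$, $b\in L_1$ and $q\in\mathbb R^N$, then

$$\nu\mapsto J_E(\nu-wm)+q\cdot\nu(E)+\int_Eb \tag{5}$$

is again of the form (3), with integrand $\varphi(t,x-\theta w)+q\cdot x+\theta b$ and multifunction $P+q$.

**3. Normalization.** Call a sequence of sets $\mathcal D_n\subset L_1^N\times L_1$ *normalized* if

- a pair that coincides with one element of $\mathcal D_n$ on a Borel set, and with another on its complement, belongs to $\mathcal D_n$;
- $(0,0)\in\mathcal D_n$;
- there is a $C_0$ such that $\int c\ge-C_0$ for all $n$ and all $(u,c)\in\mathcal D_n$.

Then also $\int_Ec\ge-C_0$ for every Borel $E$. Put

$$\tilde V_n(E,x)=\inf\Big\{\int_Ec:\ (u,c)\in\mathcal D_n,\ \int_Eu=x\Big\},\qquad S_n(p,E)=\sup_{(u,c)\in\mathcal D_n}\int_E(p\cdot u-c).$$

The function $S_n(p,E)=\tilde V_n^*(E,p)$ is non-negative, convex and l.s.c. in $p$, and finitely additive in $E$. Moreover $S_n(0,T)\le C_0$.

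**Proposition 2** *Let $(u,c),(u',c')\in\mathcal D_n$, $\lambda\in[0,1]$, and let $\pi$ be a partition. There is a Borel set $E$ with $\int_Eu'=\lambda\int u'$ such that the pair $(\hat u,\hat c)\in\mathcal D_n$, equal to $(u',c')$ on $E$ and to $(u,c)$ elsewhere, satisfies*

$$\int_\Delta(\hat u,\hat c)=(1-\lambda)\int_\Delta(u,c)+\lambda\int_\Delta(u',c')\qquad(\Delta\in\pi).$$

*In particular, each $\tilde V_n(E,\cdot)$ is a proper convex function.*

PROOF. By Lyapunov's convexity theorem, every cell $\Delta$ has a Borel subset over which the integral of $(u,c,u',c')$ is $\lambda$ times its integral over $\Delta$. Let $E$ be the union of these subsets. ∎

Under $(\mathbf A_0)$, choose $\bar u_n$ with $\int\bar u_n=x_n$ and $I_n(\bar u_n)\le C+1$, and let $\bar c_n=f_n(\cdot,\bar u_n)\in L_1$. If $(\mathbf A_1)$ holds, take $\bar u_n=u_0$ and $\bar c_n=\rho$ instead. In both cases the sets

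$$\mathcal D_n=\{(u,c)\in L_1^N\times L_1:\ f_n(\cdot,\bar u_n+u)\le c+\bar c_n+q_n\cdot u\ \text{ a.e.}\} \tag{6}$$

form a normalized sequence. With $b_n=\bar c_n-q_n\cdot\bar u_n$ we have

$$\begin{aligned}I_n(u)&=\inf\Big\{\int c:\ (u-\bar u_n,c)\in\mathcal D_n\Big\}+q_n\cdot\int u+\int b_n,\\ V_n(E,x)&=\tilde V_n\Big(E,\,x-\int_E\bar u_n\Big)+q_n\cdot x+\int_Eb_n.\end{aligned} \tag{7}$$

Passing to a subsequence, we assume that $q_n\to q$ and that the bounded sequences $\int\bar u_n$ and $\int b_n$ converge.

**4. Regular sets.** Let $(\mathcal D_n)$ be any normalized sequence. We write $S(\cdot,E)$ for the Γ-limit of $S_n(\cdot,E)$ when it exists, and $S''(\cdot,E)$ for the upper Γ-limit.

Fix a countable base $\mathcal G$ of open sets that contains $\emptyset$ and $T$ and is closed under finite unions and intersections. Pass to a subsequence for which $S(\cdot,G)$ exists for all $G\in\mathcal G$. A recovery sequence for $S(p,E)$ shows that

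$$\sum_iS(p,E_i)\le S(p,E)\quad\text{for disjoint }E_1,\dots,E_l\subset E, \tag{8}$$

provided these limits exist. For Borel $E$ define

$$S_-(p,E)=\sup\{S(p,G):G\in\mathcal G,\ \overline G\subset\operatorname{int}E\},\qquad S_+(p,E)=\inf\{S(p,G):G\in\mathcal G,\ G\supset\overline E\}.$$

We call $E$ *regular* if $S_-(\cdot,E)$ is the l.s.c. envelope of $S_+(\cdot,E)$. This property depends only on the interior and the closure of $E$, and $T$ has it. Both Γ-limits of $S_n(\cdot,E)$ are l.s.c. and lie between $S_-$ and $S_+$. Hence for regular $E$ the limit $S(\cdot,E)$ exists and equals $S_-(\cdot,E)$. By Wijsman's theorem,

$$\tilde V_n(E,\cdot)\ \text{ Γ-converge to }\ S(\cdot,E)^*\qquad(E\text{ regular}). \tag{9}$$

The next proposition is a version, with several parameters, of the usual argument on rich families of sets [5].

**Proposition 3** *Let $t_1,\dots,t_k\in T$. For almost every $r\in(0,\infty)^k$, all cells of the partition generated by the open balls $B(t_i,r_i)$ are regular.*

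PROOF. Fix $s\in\{-1,1\}^k$. Let $E(r)$ be the intersection of the balls with $s_i=1$ and the complements of the other balls. Write $r\prec r'$ if $s_i(r_i'-r_i)>0$ for all $i$. In that case $\overline{E(r)}\subset\operatorname{int}E(r')$, so $S_+(\cdot,E(r))\le S_-(\cdot,E(r'))$.

If $E(r)$ is not regular, there are a rational open ball $B\subset\mathbb R^N$ and a rational number $a$ with

$$\inf_BS_-(\cdot,E(r))<a<\inf_BS_+(\cdot,E(r)).$$

For fixed $B$ and $a$, the set of such $r$ contains no pair $r\prec r'$, and neither does its closure. The closure therefore meets each line parallel to $s$ at most once, so it is a null set by Fubini's theorem. ∎

List in one sequence $B(t_i,\delta_i)$ the balls of finite covers of $T$ with radii $1,\frac12,\frac14,\dots$. Choose the $r_i$ independently and uniformly in $(\delta_i,2\delta_i)$. The partitions generated by the first $k$ balls $B(t_i,r_i)$ form a fine sequence. Almost surely all their cells are regular and have boundaries that are null for a given finite measure.

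On $[0,1]$, for $\Theta\subset(0,1)$, call $[0,1]$, $[0,\beta)$, $(\alpha,1]$ and $(\alpha,\beta)$ with $\alpha,\beta\in\Theta$ the *$\Theta$-intervals*. Take all $t_i=0$ and choose the $r_i$ independently and uniformly in $(0,1)$. Almost surely $\Theta=\{r_i\}$ is dense, misses a given countable set, and has only regular $\Theta$-intervals.

## 4 Constructions of $\mu$, $\varphi$, $P$ and $A_n$.

In this section $(\mathcal D_n)$ is an arbitrary normalized sequence. The first two steps use the subsequence chosen in Section 3.4.

**1. Construction of the measures $\sigma(p,\cdot)$.** Since $S(p,\cdot)$ need not be additive, we replace it by the outer measure

$$\sigma(p,E)=\inf\Big\{\sum_{j=1}^\infty S(p,G_j):\ G_j\in\mathcal G,\ E\subset\bigcup_jG_j\Big\}.$$

Clearly $\sigma(p,G)\le S(p,G)$ for $G\in\mathcal G$, and $\sigma(p,E)$ is the infimum of $\sigma(p,U)$ over open $U\supset E$.

**Proposition 4** *Each $\sigma(p,\cdot)$ is a Borel measure. Let $K$ be compact, $\sigma(p,K)<\infty$ and $\varepsilon>0$. Then there is an $\eta>0$ such that, for any finite family of disjoint Borel sets $\Delta$ that meet $K$ and have diameters less than $\eta$, one can find $p_n^\Delta\to p$ with*

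$$\limsup_n\sum_\Delta S_n(p_n^\Delta,\Delta)\le\sigma(p,K)+\varepsilon .$$

PROOF. Two sets at a positive distance lie in disjoint sets $G,G'\in\mathcal G$. If $(G_j)$ covers their union, then $(G_j\cap G)$ and $(G_j\cap G')$ cover them separately. By (8), $\sigma(p,\cdot)$ is additive on such pairs, so it is a Borel measure by Carathéodory's criterion.

Cover $K$ by $G_1,\dots,G_l\in\mathcal G$ with $\sum_jS(p,G_j)\le\sigma(p,K)+\varepsilon$, and let $(p_n^j)$ be a recovery sequence for $S(p,G_j)$. By compactness there is an $\eta$ such that each $\Delta$ as in the statement lies in some $G_{j(\Delta)}$. Set $p_n^\Delta=p_n^{j(\Delta)}$. Since $S_n$ is additive and non-negative, $\sum_\Delta S_n(p_n^\Delta,\Delta)\le\sum_jS_n(p_n^j,G_j)$. ∎

**2. Construction of $\mu$, $\varphi$ and $P$.** Choose a countable set $\Pi\subset\mathbb R^N$ containing $0$ such that, for every $G\in\mathcal G$, the points $(p,S(p,G))$ with $p\in\Pi\cap\operatorname{dom}S(\cdot,G)$ are dense in the graph of $S(\cdot,G)$ over its domain. Put

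$$O(p)=\bigcup\{G\in\mathcal G:S(p,G)<\infty\},\qquad\Pi(t)=\{p\in\Pi:t\in O(p)\},\qquad P(t)=\overline{\Pi(t)}.$$

Note that $O(0)=T$. The set $P(t)$ is the closure of the directed union of the convex sets $\operatorname{dom}S(\cdot,G)$ with $t\in G\in\mathcal G$, so it is convex. The multifunction $P$ is lower semi-continuous because the sets $O(p)$ are open.

The measure $\sigma(p,\cdot)$ is finite on compact subsets of $O(p)$, hence $\sigma$-finite on $O(p)$. So there is a probability measure $\mu$ with respect to which $m$ and all the restrictions $\sigma(p,\cdot)|_{O(p)}$, $p\in\Pi$, are absolutely continuous. Let $g(\cdot,p):O(p)\to[0,\infty)$ be Borel densities of these restrictions, and set

$$\varphi(t,x)=\sup_{p\in\Pi(t)}\big(p\cdot x-g(t,p)\big),\qquad h(t,x)=\sup_{p\in\Pi(t)}p\cdot x .$$

Then $\varphi$ is a normal convex integrand with $\varphi(t,0)\le0$ and $\varphi(t,x)\ge-g(t,0)$, where $g(\cdot,0)\in L_1(\mu)$. The function $h(t,\cdot)\ge0$ is both the recession function of $\varphi(t,\cdot)$ and the support function of $P(t)$.

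Let $\tilde J$ be the resulting functional (3), and let

$$\Lambda(p,E)=\sup_\nu\big(p\cdot\nu(E)-\tilde J_E(\nu)\big).$$

The definitions of $\varphi$ and $h$ give

$$0\le\Lambda(p,E)\le\sigma(p,E)\qquad(p\in\Pi,\ E\subset O(p)). \tag{10}$$

**Proposition 5** *If $E$ is regular, then $\Lambda(\cdot,E)\le S(\cdot,E)$.*

PROOF. Let $\overline E\subset G\in\mathcal G$. By (10), $\Lambda(p,E)\le S(p,G)$ for $p\in\Pi$. Since $\Lambda(\cdot,E)$ is l.s.c., the choice of $\Pi$ extends this inequality to all $p$. Thus $\Lambda(\cdot,E)$ is an l.s.c. minorant of $S_+(\cdot,E)$. ∎

**3. Construction of $A_n$.** The set

$$Z_n=\{p:\ |p|\le1,\ S_n(p,T)\le C_0+1\}$$

is compact and contains $0$. Let $d$ be the dimension of its span. Choose $a_1,\dots,a_d\in Z_n$ spanning a parallelepiped of maximal $d$-dimensional volume, and put $a_i=0$ for $d<i\le N$. By Cramer's rule, every $p\in Z_n$ is a combination of the $a_i$ with coefficients in $[-1,1]$. Let $A_n$ be the matrix with rows $a_1,\dots,a_N$. The sequence $(A_n)$ is bounded.

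**Proposition 6** *(a) For all $(u,c)\in\mathcal D_n$,*

$$\int|A_nu|\le N\Big(2\int c+4C_0+2+\Big|A_n\int u\Big|\Big). \tag{11}$$

*(b) If $|A_nz|\le1/N$, then there is a pair $(u,c)\in\mathcal D_n$ with $\int c\le2$ and $|\int u-z|\le C_0+2$.*

PROOF. (a) With $E=\{t:a_i\cdot u(t)>0\}$ we have

$$\int(a_i\cdot u)^+\le S_n(a_i,E)+\int_Ec\le(C_0+1)+\Big(\int c+C_0\Big).$$

Now use $|s|=2s^+-s$ and sum over $i$.

(b) The assumption implies that $p\cdot z\le1$ for all $p\in Z_n$. Let $|p|\le1$ and $s=S_n(p,T)<\infty$. By convexity $p/(1+s)\in Z_n$, so $p\cdot z-s\le1$. Since $\tilde V_n(T,\cdot)$ is proper and convex, Fenchel's duality theorem [12, Theorem 31.1] gives

$$\inf_x\big(\tilde V_n(T,x)+|x-z|\big)=\sup_{|p|\le1}\big(p\cdot z-S_n(p,T)\big)\le1 .$$

Hence some $(u,c)\in\mathcal D_n$ satisfies $\int c+|\int u-z|\le2$. It remains to recall that $\int c\ge-C_0$. ∎

## 5 Proofs of the theorems.

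**1. Proof of Theorem 2.** We first prove a statement about arbitrary normalized sequences, which will also be used for Theorem 1.

**Proposition 7** *(a) Let $(u_n,c_n)\in\mathcal D_n$, and let $u_n\to\nu$ weakly\* or along a fine sequence of partitions. Then $\liminf\int c_n\ge\tilde J(\nu)$. The same holds for any further subsequence.*

*(b) Let $(\pi_k)$ be a fine sequence of partitions with regular cells, and let $\tilde J(\nu)<\infty$. Then there are $(u_n,c_n)\in\mathcal D_n$ such that $u_n\to\nu$ along $(\pi_k)$ and $\int c_n\to\tilde J(\nu)$.*

PROOF. (a) Suppose first that $u_n\to\nu$ along a fine sequence $(\pi_k)$. Let $\bar\mu=\mu+|\nu_s|$, and let $Y$ be a $\mu$-null Borel set carrying $\nu_s$. For $p\in\Pi$ put

$$\psi_p=p\cdot\frac{d\nu}{d\bar\mu}-g(\cdot,p)1_{T\setminus Y}\ \text{ on }O(p),\qquad\psi_p=-\infty\ \text{ elsewhere}.$$

Then $\tilde J(\nu)=\int\sup_{p\in\Pi}\psi_p\,d\bar\mu$, and $\psi_0$ is $\bar\mu$-integrable.

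Fix $a<\tilde J(\nu)$. By monotone convergence, $\int\max_i\psi_{p_i}\,d\bar\mu>a$ for some $p_0=0,p_1,\dots,p_l\in\Pi$. Split $T$ into Borel sets according to the first index at which the maximum is attained, and approximate the sets with $i\ge1$ from inside. This yields disjoint compact sets $K_i\subset O(p_i)$, with union $K$, such that

$$\sum_{i=1}^l\big(p_i\cdot\nu(K_i)-\sigma(p_i,K_i)\big)-\sigma(0,T\setminus K)>a. \tag{12}$$

For $i\ge1$ let $K_i^\delta$ be the closed $\delta$-neighborhood of $K_i$, and let $K_0^\delta=\{t:\operatorname{dist}(t,K)\ge\delta\}$. Take $\delta$ so small that the sets $K_i^{2\delta}$, $i\ge1$, are disjoint and contained in the respective $O(p_i)$. Choose $k$ so that the diameters of the cells of $\pi_k$ are less than $\delta$ and less than the numbers $\eta$ given by Proposition 4 for $p_i$, $K_i^\delta$ and $\varepsilon=\delta$, $0\le i\le l$.

Give a nonempty cell the index $i\ge1$ if it lies in $K_i^\delta$, and the index $0$ otherwise. Every cell of index $i\ge0$ meets $K_i^\delta$. For $i\ge1$, the union of the cells of index $i$ lies between $K_i$ and $K_i^\delta$. For a cell $\Delta$ of index $i$, take $p_n^\Delta\to p_i$ from Proposition 4. By the definition of $S_n$,

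$$\int c_n\ge\sum_{\Delta\in\pi_k}\Big(p_n^\Delta\cdot\int_\Delta u_n-S_n(p_n^\Delta,\Delta)\Big).$$

Consequently

$$\liminf\int c_n\ge\sum_{i=1}^l\Big(p_i\cdot\nu(K_i)-|p_i|\,|\nu|(K_i^\delta\setminus K_i)-\sigma(p_i,K_i^\delta)\Big)-\sigma(0,T\setminus K)-(l+1)\delta .$$

As $\delta\to0$, the right-hand side tends to the left-hand side of (12). This proves the inequality, and the argument applies equally to subsequences.

If $u_n\to\nu$ weakly\*, take a subsequence that realizes the lower limit and along which $|u_n|m$ converges weakly\* to a measure $\omega$. Then $\int_\Delta u_n\to\nu(\Delta)$ whenever $\omega(\partial\Delta)=0$. By Section 3.4 there is a fine sequence of partitions with such cells, so the first case applies.

(b) For a regular cell $\Delta$, Proposition 5 gives $S(\cdot,\Delta)^*(\nu(\Delta))\le\tilde J_\Delta(\nu)$. Apply (9) on each cell of $\pi_k$ and glue almost optimal pairs together. We obtain $(u_{kn},c_{kn})\in\mathcal D_n$ and a strictly increasing sequence $n(k)$ such that, for $n\ge n(k)$,

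$$\sum_{\Delta\in\pi_k}\Big|\int_\Delta u_{kn}-\nu(\Delta)\Big|<\frac1k,\qquad\int c_{kn}<\tilde J(\nu)+\frac1k .$$

Set $(u_n,c_n)=(u_{kn},c_{kn})$ for $n(k)\le n<n(k+1)$. Since the partitions are nested, $u_n\to\nu$ along $(\pi_k)$. Part (a) then shows that $\int c_n\to\tilde J(\nu)$. ∎

Now assume $(\mathbf A_1)$, $(\mathbf A_2)$ and use the sets (6). Here $\bar u_n=u_0$ and $b_n\to b=\rho-q\cdot u_0$ in $L_1$. Define

$$J_E(\nu)=\tilde J_E(\nu-u_0m)+q\cdot\nu(E)+\int_Eb,$$

which is of the form (3) by (5). Parts (a) and (b) of Theorem 2 follow from (7), Proposition 7 and Section 3.4. By (7) and (9), for regular $E$ the functions $V_n(E,\cdot)$ Γ-converge to a proper $W(E,\cdot)$ with

$$W^*(E,p+q)=S(p,E)+\int_E(p\cdot u_0-b). \tag{13}$$

The same formula holds with $V$ and $\Lambda$ in place of $W$ and $S$. Part (c) now follows from Propositions 5 and 3. ∎

**2. Proof of parts (a) and (b) of Theorem 1.** Take the sets (6) and the matrices of Section 4.3, and pass to a subsequence with $A_n\to A$. The sets

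$$\mathcal D_n'=\{(A_nu,c):\ (u,c)\in\mathcal D_n\}$$

also form a normalized sequence. Apply Sections 3.4, 4.1 and 4.2 to $(\mathcal D_n')$. Throughout the proof of Theorem 1, $\tilde J$ denotes the functional so obtained, and $(\pi_k)$ is a fine sequence of partitions whose cells are regular for $(\mathcal D_n')$.

Write $\bar u_n=v_n+w_n$, where $w_n$ is the mean value of $\bar u_n$. Under $(\mathbf A_1)$ take $v_n=0$ and $w_n=u_0$ instead. In both cases $\int v_n=0$, and $w_n$ converges in $L_1^N$ to some $w$. Put

$$J(\nu)=\tilde J\big(\nu-(Aw)m\big)+\lim\int b_n .$$

By (5), this functional is of the form (3). We have $R_nu=A_n(u-\bar u_n)+A_nw_n$, and $A_nw_n\to Aw$ in $L_1^N$. In view of (7), part (a) follows from (11), and the inequality in (b) follows from Proposition 7(a) for $(\mathcal D_n')$. The equality $\nu(T)=Ax$ holds because $\int R_nu_n=A_n\int u_n$. Both parts remain valid along further subsequences.

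**3. Proof of part (c) of Theorem 1.** By the same translation it suffices to prove the following. If $\tilde J(\nu)<\infty$ and $\nu(T)=Ax$, then there are $(\hat u_n,\hat c_n)\in\mathcal D_n$ such that

$$\int\hat u_n\to x,\qquad A_n\hat u_n\to\nu\ \text{ weakly*},\qquad\int\hat c_n\to\tilde J(\nu).$$

Proposition 7(b) provides $(u_n,c_n)\in\mathcal D_n$ such that $A_nu_n\to\nu$ along $(\pi_k)$ and $\int c_n\to\tilde J(\nu)$. The vectors $y_n=\int u_n$ may be unbounded, but $e_n=A_n(x-y_n)\to0$. We correct them as follows. For large $n$ put

$$\lambda_n=|e_n|^{1/2}+\frac1n,\qquad z_n=\frac{1-\lambda_n}{\lambda_n}\,(x-y_n).$$

Then $\lambda_n\to0$ and $A_nz_n\to0$. Proposition 6(b) gives $(u_n',c_n')\in\mathcal D_n$ with $-C_0\le\int c_n'\le2$ and $|\int u_n'-z_n|\le C_0+2$. In particular $A_n\int u_n'$ is bounded, so $(A_nu_n')$ is bounded in $L_1^N$ by (11).

Let $(\hat u_n,\hat c_n)$ be obtained from $(u_n,c_n)$ and $(u_n',c_n')$ by Proposition 2, with $\lambda=\lambda_n$ and $\pi=\pi_n$. Then $\int\hat c_n\to\tilde J(\nu)$ and $A_n\hat u_n\to\nu$ along $(\pi_k)$. Moreover,

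$$\int\hat u_n=(1-\lambda_n)x+\lambda_n\Big(\int u_n'-z_n\Big)\to x .$$

By (11), the sequence $(A_n\hat u_n)$ is bounded in $L_1^N$. Every continuous function is a uniform limit of functions constant on the cells of $\pi_k$, so $A_n\hat u_n\to\nu$ weakly\*.

**4. Proof of part (d) of Theorem 1.** Let $y_n\to x$ and $\liminf V_n(y_n)<\infty$. Take almost optimal $u_n$ with $\int u_n=y_n$, along a subsequence that realizes the lower limit. By (a), a further subsequence of $(R_nu_n)$ converges weakly\* to some $\nu$. By (b), this $\nu$ is admissible in (4) and

$$W(x)\le J(\nu)+q\cdot x\le\liminf V_n(y_n).$$

Part (c) bounds the upper Γ-limit of $V_n$ by $W$. Hence $V_n$ Γ-converge to $W$, which is proper by $(\mathbf A_0)$.

Let $W(x)<\infty$. The argument just given, applied to a recovery sequence $(y_n)$, produces a solution of (4). Every cluster point described in (d) is a solution by (b), and every solution is such a cluster point by (c).

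It remains to find a solution in $\mathcal K^N$. Let $\nu$ be a solution with $\nu_s\ne0$, and let $e=d\nu_s/d|\nu_s|$. Choose a $\mu$-null set $Y$ that carries $\nu_s$ and on which $h(t,e(t))$ is finite. The mean of an integrable function with values in $\mathbb R^{N+1}$ lies in the convex hull of its range. So there are distinct points $t_1,\dots,t_l\in Y$ and numbers $\alpha_i>0$ with

$$\int\big(e(t),h(t,e(t))\big)\,d|\nu_s|=\sum_i\alpha_i\big(e(t_i),h(t_i,e(t_i))\big).$$

Replacing $\nu_s$ by $\sum_i\alpha_ie(t_i)\delta_{t_i}$ gives another solution.

If $l>N$, there is a nontrivial relation $\sum_i\gamma_ie(t_i)=0$. The coefficients $\alpha_i+s\gamma_i$ preserve the constraint, and the cost is affine in $s$ as long as they are non-negative. By optimality the cost is constant there, so we may vary $s$ until one coefficient vanishes. Repeating this step, we reach $l\le N$.

**5. Proof of part (e) of Theorem 1.** Apply the hypothesis to $\bar u_n+u_n$ and to $\bar u_n$, and subtract. This shows that $(B_nu_n)$ is bounded in $L_1^N$ whenever $(u_n,c_n)\in\mathcal D_n$ and the sequences $\int u_n$ and $\int c_n$ are bounded. The same is true along subsequences, since the missing terms can be taken to be $(0,0)$.

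If (e) fails, then along a subsequence there are $z_n$ with $|A_nz_n|\le1/N$ and $|B_nz_n|\to\infty$. Let $(u_n^\pm,c_n^\pm)$ be given by Proposition 6(b) for $\pm z_n$. Proposition 2 with $\lambda=1/2$ yields pairs $(u_n,c_n)\in\mathcal D_n$ and sets $E_n$ such that

$$\int c_n\le2,\qquad\Big|\int u_n\Big|\le C_0+2,\qquad\int_{E_n}u_n=\frac12\int u_n^+ .$$

But then $\int|B_nu_n|\ge\frac12|B_n\int u_n^+|\to\infty$, a contradiction. This completes the proof of Theorem 1. ∎

**6. Proof of Theorem 3.** We return to the notation of the proof of Theorem 2. By (13), condition (i) means that $S=\Lambda$ on regular open intervals, and (iii) is equivalent to the same identity for $S$. We introduce one more condition:

(iv) *there is a dense set $\Theta\subset(0,1)$ such that $S(\cdot,\Delta)$ exists for all $\Theta$-intervals and $S(p,\Delta\cup\Delta')\le S(p,\Delta)+S(p,\Delta')$ whenever two of them intersect.*

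*(i) ⇒ (ii).* Property (F2) is contained in Theorem 2(a). Given $\nu$, take a countable dense set $\Theta$ as in Section 3.4 that avoids the atoms of $\mu$ and $\nu$. The $\Theta$-intervals exhaust every open interval, so (i) gives (F1). The first $k$ points of $\Theta$ define a partition $\pi_k$ with regular cells. If $J(\nu)<\infty$, then (F3) follows from (i) and Theorem 2(b). Otherwise let $u_n=\nu(\Delta)/m(\Delta)$ on each cell $\Delta$ of $\pi_n$.

*(ii) ⇒ (iv).* Let $\Theta$ be the set of partition points in (F3) for any one $\nu$. By (7) and Wijsman's theorem, $S$ exists on $\Theta$-intervals and is related by (13) to the limits of the value functions. The conjugates of these limits are the values of a finitely additive set function, by Proposition 1. Hence

$$S(p,\Delta\cup\Delta')+S(p,\Delta\cap\Delta')=S(p,\Delta)+S(p,\Delta'),$$

and (iv) follows because $S\ge0$.

*(i) ⇒ (iii).* Let $\beta$ be the splitting point. The set $\Delta'\cup\{\beta\}$ has the same interior and closure as $\Delta'$, so it is regular and has the same $S$. By Propositions 1 and 5,

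$$S(p,\Delta)=\Lambda(p,\Delta'\cup\{\beta\})+\Lambda(p,\Delta'')\le S(p,\Delta')+S(p,\Delta'').$$

The opposite inequality is (8).

*(iii) ⇒ (iv).* Take $\Theta$ as in Section 3.4. Let $\Delta$ and $\Delta'$ be intersecting $\Theta$-intervals, neither of which contains the other. An end point of $\Delta$ splits $\Delta\cup\Delta'$ into $\Delta$ and a $\Theta$-interval contained in $\Delta'$. Now apply (iii) and the monotonicity of $S$.

*(iv) ⇒ (i).* Let $K$ be a compact interval covered by sets $G_j\in\mathcal G$. Finitely many components of the $G_j$ cover $K$. Shrink them to $\Theta$-intervals $\Delta_i$ that still cover $K$, and discard those that miss $K$. The union of the $\Delta_i$ is an interval, and those that come from the same $G_j$ are disjoint. Repeated use of (iv), followed by (8), gives

$$S''(p,K)\le\sum_iS(p,\Delta_i)\le\sum_jS(p,G_j).$$

Hence $S''(p,K)\le\sigma(p,K)$.

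Let $\Delta$ be an open interval. Every $G\in\mathcal G$ with $\overline G\subset\Delta$ lies in a compact subinterval of $\Delta$, so $\sigma(p,G)\le S(p,G)\le\sigma(p,\Delta)$. Since $\Delta$ is an increasing union of such sets, $\sigma(\cdot,\Delta)=S_-(\cdot,\Delta)$. In particular, this function is convex and l.s.c.

**Lemma 1** *Let $T=[0,1]$, and suppose that $\sigma(\cdot,\Delta)$ is convex and l.s.c. for every open interval $\Delta$. Then $\sigma(p,U)\le\Lambda(p,U)$ for all $p$ and all open $U$.*

The lemma is proved in Section 6. Together with Proposition 5 it gives, for every regular open interval $\Delta$,

$$S(p,\Delta)=S_-(p,\Delta)=\sigma(p,\Delta)\le\Lambda(p,\Delta)\le S(p,\Delta).$$

This is (i). ∎

## 6 Proof of Lemma 1.

**1.** Every open set is a countable disjoint union of open intervals, and $\sigma(p,E)$ is the infimum of $\sigma(p,U)$ over the directed family of open $U\supset E$. So $\sigma(\cdot,E)$ is convex for every Borel $E$. We claim that

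$$\sigma(p,E)\le\Lambda(p,E)\quad\text{if }p\in\operatorname{ri}P(t)\text{ for all }t\in E. \tag{14}$$

The function $\varphi^*(t,\cdot)$ is the closed convex hull of the function equal to $g(t,\cdot)$ on $\Pi(t)$ and to $\infty$ elsewhere. On $\operatorname{ri}P(t)=\operatorname{ri}(\operatorname{conv}\Pi(t))$, taking the closure does not change the convex hull. So for $p\in\operatorname{ri}P(t)$, Carathéodory's theorem [12, §17] shows that $\varphi^*(t,p)$ is finite and equals the infimum of $\sum_i\alpha_ig(t,p_i)$ over the representations of $p$ as a convex combination $\sum_i\alpha_ip_i$ of affinely independent points of $\Pi(t)$.

A given $p$ has only countably many such representations by points of $\Pi$. For each of them and each Borel set $E'\subset\bigcap_iO(p_i)$, convexity gives

$$\sigma(p,E')\le\int_{E'}\sum_i\alpha_ig(t,p_i)\,d\mu .$$

Split $E$ into countably many Borel sets, on each of which one representation is optimal up to $\varepsilon$. Summing, we get $\sigma(p,E)\le\int_E\varphi^*(t,p)\,d\mu+\varepsilon$. Now (14) follows from Proposition 1.

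**2.** The sets $U_d=\{t:\dim P(t)\ge d\}$ are open, with $U_{N+1}=\emptyset$ and $U_0=T$. We prove the lemma for all $p$ and all open $U\subset U_d$, by downward induction on $d$.

Suppose it holds for $d+1$. Let $U\subset U_d$ be open with $\Lambda(p,U)<\infty$. By Proposition 1, $p\in P(t)$ for all $t\in U$, and $\Lambda(p,\cdot)$ is a finite, hence outer regular, measure on $U$. It therefore suffices to show that every $t_0\in U$ has a neighborhood $G\subset U$ such that $\sigma(p,\Delta)\le\Lambda(p,\Delta)$ for all open intervals $\Delta\subset G$. Indeed, the inequality then extends to the open and to the Borel subsets of $G$, and countably many such $G$ cover $U$.

**3.** Choose affinely independent points $p_0,\dots,p_d\in\Pi(t_0)$, and a set $G\in\mathcal G$ with $t_0\in G\subset U$ and $S(p_i,G)<\infty$ for all $i$. Let $\bar p$ be the barycenter of the $p_i$. By (10) and convexity, $\Lambda(\bar p,G)<\infty$.

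For $t\in G\setminus U_{d+1}$, the set $P(t)$ has dimension $d$ and contains all the $p_i$, so $\bar p\in\operatorname{ri}P(t)$. For such $t$ we therefore have

$$p^\lambda=(1-\lambda)p+\lambda\bar p\in\operatorname{ri}P(t)\qquad(0<\lambda<1).$$

Let $\Delta\subset G$ be an open interval. Applying (14) on $\Delta\setminus U_{d+1}$ and the induction hypothesis on $\Delta\cap U_{d+1}$, we obtain

$$\sigma(p^\lambda,\Delta)\le\Lambda(p^\lambda,\Delta)\le(1-\lambda)\Lambda(p,\Delta)+\lambda\Lambda(\bar p,\Delta).$$

Since $\sigma(\cdot,\Delta)$ is l.s.c., letting $\lambda\to0$ gives $\sigma(p,\Delta)\le\Lambda(p,\Delta)$. ∎
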